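# Qubits and Parity Determine the Convergence Rate of Reversible Quantum Consensus by Arbitrary Permutations, up to a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network of $N$ qudits is symmetrized by random swaps, its convergence rate does not depend on the local dimension $d$. This paper examines how much of that statement survives when the swaps are replaced by arbitrary permutations. The only assumptions are that $N\ge10$ and that each permutation has the same weight as its inverse. It is proved that, for every $d$ with $d^2<N$, the rate is at least the qubit rate divided by $(\log N)^C$, where $C$ is an absolute constant. For $d^2\ge N$ the only further obstruction is the total weight of the odd permutations. Thus the spectral gap of every weighted undirected Cayley graph of $S_N$ is determined, up to this factor, by parity and by the action on pairs of subsets. Examples show that the parity term is necessary and that a loss of at least $2-o(1)$ can occur even when $d^2<N$.

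## 1. Introduction

A consensus algorithm brings the agents of a network to a common state through repeated interactions. In a quantum network the target is the average of the initial state over all permutations of the nodes. This formulation is due to Mazzarella, Sarlette and Ticozzi [2]. Its continuous time version was related to classical consensus on induced graphs in [3].

In [1], Jafarizadeh identifies the induced graphs as Schreier graphs indexed by partitions of $N$. Using the proof of Aldous' conjecture [4], he shows that for swap interactions the convergence rate is the same for all $d$. Master equations with general permutations are studied in [5, 6], and [6] finds that the rate can then depend on $d$. This raises the question of how large the dependence can be.

Comparisons between representations of $S_N$ are available for structured weights, including conjugation invariant weights [7], certain block shuffles [8] and transpositions [9]. Kassabov [10] bounds all representations for specially constructed generators.

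For arbitrary weights, the closest results are qualitative. Beaumont and Peterson [11] proved that a group of degree $N\ge10$ which is transitive on the subsets of each size contains $A_N$; see also [12]. Hence a positive qubit rate implies a positive rate whenever $d^2<N$. For boundedly many equally weighted generators, the diameter bound of Helfgott and Seress [13] makes this quantitative, with a loss of $\exp((\log N)^{4+o(1)})$. We know of no earlier comparison for arbitrary weights with a subpolynomial loss.

In the present paper we prove a comparison with polylogarithmic loss. There is no restriction on the number of permutations, their supports or the ratios of their weights. The proof has two parts.

The first part takes partial traces of a slow mode, which moves it to a partition with fewer boxes below the first row. Passing to the modulus of an almost invariant operator is a standard device in amenability theory [14, 15].

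The second part converts a slow mode directly into a slowly relaxing random subset. Its starting point, that many small eigenvalues force a concentrated heat kernel, comes from Arora, Barak and Steurer [16]. It also uses coordinatewise conditioning, as in parallel repetition [17], and random Fourier features [18].

Section 2 collects preliminaries. Section 3 states the result and reduces it to two propositions, which are proved in Sections 4 and 5. Section 6 gives the examples. The standard inequalities used are stated in the Appendix.

## 2. Preliminaries

### 2.1 Weighted Laplacians

Fix weights $w:S_N\to[0,\infty)$ with $w(g)=w(g^{-1})$. On a unitary representation of $S_N$ define

$$
L=\sum_g w(g)(I-g),\qquad \mathcal E(v)=\langle v,Lv\rangle=\tfrac12\sum_g w(g)\|gv-v\|^2 .
$$

For $\lambda\vdash N$, let $\Lambda(\lambda)$ be the least eigenvalue of $L$ on the irreducible representation $V_\lambda$. If $P$ is a probability distribution on a finite $S_N$-set, then

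$$
\mathcal E(\sqrt P)=\sum_g w(g)\Big(1-\sum_x\sqrt{P(x)P(gx)}\Big). \tag{1}
$$

Logarithms are natural, $\ell=\log N$, and $\mathrm{KL}$ denotes relative entropy.

### 2.2 Partitions & Induced Representations

We often write $\lambda$ for $V_\lambda$, and $\lambda\prec V$ when it occurs in $V$. The conjugate partition is $\lambda'$, and $\bar\lambda$ is $\lambda$ with its first row deleted. The **level** of $\lambda$ is $|\bar\lambda|$. For representations $\alpha$ of $S_a$ and $\beta$ of $S_b$, we write $\alpha\circ\beta$ for the representation of $S_{a+b}$ induced from their outer product.

We use Frobenius reciprocity and the following standard facts [19].

**Branching.** A partition $\sigma\vdash j$ occurs in the restriction of $\lambda$ to $S_j$ exactly when $\sigma\subseteq\lambda$. Its multiplicity is the number of standard tableaux of shape $\lambda/\sigma$. In particular, $\sigma\subseteq\lambda$ implies $\dim\sigma\le\dim\lambda$.

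**Pieri's rule.** We have $\lambda\prec\sigma\circ(b)$ exactly when $\lambda/\sigma$ is a horizontal strip of size $b$. In that case $\lambda_1\ge b$, and $\lambda$ has at most one more row than $\sigma$. If $\lambda\vdash N$ has level $k$, then

$$
\lambda\prec\bar\lambda\circ(N-k),\qquad \dim\lambda\le\binom Nk\dim\bar\lambda . \tag{2}
$$

**Permutation modules.** The constituents of the functions on $[q]^N$ are the partitions with at most $q$ rows. The constituents of the functions on $j$-tuples of distinct points are the partitions of level at most $j$. Consequently, a constituent of $\alpha\otimes\beta$ has level at most the sum of the two levels, and its number of rows is at most the product of the two numbers of rows.

We also need three lower bounds on dimensions. In the first, $\alpha$ has level $j\le\alpha_1$.

$$
\dim\alpha\ge\binom{\alpha_1}{j},\qquad
\dim(N-b,b)\ge\frac1{b+1}\binom Nb,\qquad
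\dim\tau\ge2^{(|\tau|-\max(\tau_1,\tau_1'))/3}. \tag{3}
$$

For the first bound, put $1,\dots,j$ in the first row and choose any $j$ of the other entries for the lower rows. The second follows from $\dim(N-b,b)=\binom Nb\frac{N-2b+1}{N-b+1}$.

For the third, suppose that $\tau$ is neither a row nor a column. Then it contains $(2,1)$, so restriction to $S_3\times S_{|\tau|-3}$ gives $\dim\tau\ge2\dim\sigma$ for some $\sigma\subseteq\tau$ with three fewer boxes. Induction finishes the argument.

## 3. Continuous Time Quantum Consensus with Arbitrary Permutations

### 3.1 Lindblad Master Equation

Let $U_g$ permute the factors of $(\mathbb C^d)^{\otimes N}$, and consider

$$
\frac{d\rho}{dt}=\sum_g w(g)\big(U_g\rho U_g^\dagger-\rho\big),\qquad
\rho^*=\frac1{N!}\sum_gU_g\rho(0)U_g^\dagger .
$$

The model of [1] is the case where $w$ is supported on transpositions.

Expanding $\rho$ in a product basis of operators identifies the operator space with the functions on $[d^2]^N$. The worst-case exponential rate of convergence to $\rho^*$ is therefore

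$$
\gamma_d=\min\{\Lambda(\lambda):\ \lambda\ne(N),\ \lambda\text{ has at most }d^2\text{ rows}\}.
$$

We abbreviate the qubit rate $\gamma_2$ to $\gamma$. If $w_{\rm odd}$ is the total weight of the odd permutations, then $\Lambda((1^N))=2w_{\rm odd}$.

### 3.2 Comparison of the Convergence Rates

**Theorem.** *There is an absolute constant $C$ such that, for every $N\ge10$, all nonnegative weights with $w(g)=w(g^{-1})$, and every $\lambda\vdash N$ other than $(N)$ and $(1^N)$,*

$$
\Lambda(\lambda)\ge\frac{\gamma_2}{(\log N)^C}. \tag{4}
$$

*Consequently, for $d\ge2$,*

$$
\frac{\gamma_2}{(\log N)^C}\le\gamma_d\le\gamma_2\qquad\text{if }d^2<N,
$$

$$
\min\Big\{\frac{\gamma_2}{(\log N)^C},\,2w_{\rm odd}\Big\}\le\gamma_d\le\min\{\gamma_2,\,2w_{\rm odd}\}\qquad\text{if }d^2\ge N .
$$

For $d^2\ge N$, the rate $\gamma_d$ is the spectral gap of the weighted Cayley graph of $S_N$.

The theorem also applies to the optimization problem of [1]. Under any constraints on symmetric weights, weights that are optimal for qubits are optimal within a factor $(\log N)^C$ for every $d$ with $d^2<N$.

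The theorem follows from two statements, both valid for all $N$ above an absolute constant $N_0$.

**Proposition A.** *There is an absolute constant $\theta\in(0,1/2)$ with the following property. If $\lambda\ne(N),(1^N)$ has level $k$, then either $\Lambda(\lambda)\ge\gamma/16$, or some $\mu\ne(N)$ of level at most $(1-\theta)k$ satisfies $\Lambda(\mu)\le4\Lambda(\lambda)$.*

**Proposition B.** *If $\lambda$ has level $k$ with $\ell^6\le k\le N/\ell^6$, then $\Lambda(\lambda)\ge\gamma/\ell^{15}$.*

To deduce (4) for $N\ge N_0$, apply Proposition A repeatedly. Stop when its first alternative holds or when the level enters the range of Proposition B. The levels decrease, so $(1^N)$ is never reached.

Since the decrease is geometric, at most $T=2+12\theta^{-1}\log\ell$ steps start at a level above $N/\ell^6$ or below $\ell^6$. Hence $\Lambda(\lambda)\ge4^{-T}\ell^{-15}\gamma$, which gives (4).

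For $10\le N<N_0$ we may assume $\gamma>0$. Consider the permutations with $w(g)\ge\gamma/(4\,N!)$. They generate a group that is transitive on the subsets of each size, since otherwise some mean-zero invariant function would have Rayleigh quotient at most $\gamma/2$. By [11] this group contains $A_N$, so it fixes no nonzero vector of $V_\lambda$. There are finitely many possible generating sets, and so $\Lambda(\lambda)\ge c_N\gamma$ with $c_N>0$. Enlarging $C$ covers these values of $N$.

## 4. Descent Between Partitions

In this section we prove Proposition A. We first describe how a partial trace transfers a slow mode between representations, and then apply this to four categories of partitions.

### 4.1 Partial Trace of a Slow Mode

**Lemma.** *Let $\alpha$ and $\beta$ be unitary representations of a subgroup $K\le S_N$, with $\alpha$ irreducible and $\dim\alpha\ge2\dim\beta$. Suppose that $\lambda\prec\operatorname{Ind}_K^{S_N}(\alpha\otimes\beta)$. Then there are a nontrivial irreducible $\tau\prec\alpha\otimes\alpha^*$ and a partition $\mu\prec\operatorname{Ind}_K^{S_N}\tau$ such that $\mu\ne(N)$ and $\Lambda(\mu)\le4\Lambda(\lambda)$.*

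Realize the induced representation as the $K$-equivariant functions on $S_N$ with values in $\operatorname{Hom}(\beta^*,\alpha)$, using the Hilbert–Schmidt norm. Choose a unit vector $X$ in it with $\mathcal E(X)=\Lambda(\lambda)$, and put

$$
R(g)=\big(X(g)X(g)^\dagger\big)^{1/2}.
$$

Then $R$ is a unit vector of $\operatorname{Ind}_K^{S_N}(\alpha\otimes\alpha^*)$, and inequality (A1) gives $\mathcal E(R)\le2\mathcal E(X)$.

Each $R(g)$ has rank at most $\dim\beta$. Its scalar part therefore has squared norm

$$
\frac{(\operatorname{tr}R(g))^2}{\dim\alpha}\le\frac{\dim\beta}{\dim\alpha}\|R(g)\|^2\le\tfrac12\|R(g)\|^2 .
$$

So the traceless part $R_0$ satisfies $\|R_0\|^2\ge\frac12$ and $\mathcal E(R_0)\le2\Lambda(\lambda)$. Some irreducible component of $R_0$ thus has Rayleigh quotient at most $4\Lambda(\lambda)$.

By Schur's lemma, no nonzero traceless operator on $\alpha$ is $K$-invariant. Hence $\tau$ is nontrivial, and $\mu\ne(N)$ by Frobenius reciprocity. This proves the lemma.

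### 4.2 Choice of the Subsystem

Put $\Phi(x)=x\log(eN/x)$. This function is increasing and concave on $[0,N]$. It satisfies $k\le\Phi(k)\le N$ and $\binom Nk\le e^{\Phi(k)}$, and

$$
\Phi(ak)\le a\log(e/a)\,\Phi(k)\qquad(0<a\le1).
$$

We can therefore fix an absolute constant $\eta\in(0,1/120]$, and then an absolute constant $\theta\in(0,1/8]$, such that

$$
j\le4\eta k\ \Longrightarrow\ 4\Phi(j)+2\eta\Phi(k)\le\Phi(k)/25, \tag{5}
$$

$$
j\le2\theta k\ \Longrightarrow\ \Phi(j)\le\eta\Phi(k)/8. \tag{6}
$$

Let $k_0$ be a sufficiently large absolute constant. In the first three categories the level of $\lambda$ satisfies $k\ge k_0$.

#### First Category: $\log\dim\bar\lambda\ge\eta\Phi(k)$

Let $j=\lceil\theta k\rceil$, so that $j\le2\theta k\le k/4$. Restrict $\bar\lambda$ to a product of four disjoint copies of $S_j$ and take any constituent. Its smallest factor $\beta\vdash j$ satisfies $\dim\beta\le(\dim\bar\lambda)^{1/4}$.

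Choose $\alpha\vdash k-j$ with $\bar\lambda\prec\alpha\circ\beta$. Then $\dim\bar\lambda\le\binom kj\dim\alpha\dim\beta$.

Put $\tilde\beta=\beta\circ(N-k)$. By (2) we have $\lambda\prec\alpha\circ\tilde\beta$, and by (6)

$$
\frac{\dim\alpha}{\dim\tilde\beta}\ge\frac{\dim\bar\lambda}{\binom Nj^2(\dim\beta)^2}\ge e^{\eta\Phi(k)/2-2\Phi(j)}\ge e^{\eta k/4}\ge2 .
$$

Apply the lemma with $K=S_{k-j}\times S_{N-k+j}$. The resulting $\mu$ occurs in $\tau\circ(N-k+j)$ for some $\tau\vdash k-j$. Its level is therefore at most $k-j\le(1-\theta)k$.

#### Second Category: $\log\dim\bar\lambda<\eta\Phi(k)$ and $k>0.9N$

By the third bound in (3), $\bar\lambda$ has a row or column of length at least $k-3\eta N/\log2>0.8N$. It must be a column, because $\lambda_1<0.1N$. Thus $\lambda'$ has level at most $0.2N$.

Apply the lemma with $K=S_N$, $\alpha=\lambda$ and $\beta$ trivial. This is allowed because $\dim\lambda\ge2$. Since $\lambda\otimes\lambda\cong\lambda'\otimes\lambda'$, the resulting $\mu$ has level at most $0.4N\le k/2$.

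#### Third Category: $\log\dim\bar\lambda<\eta\Phi(k)$ and $k\le0.9N$

Let $j=\lceil2\eta k\rceil$, so that $j\le4\eta k\le k/30$. Choose $\sigma\vdash j$ and $\beta\vdash k-j$ with $\bar\lambda\prec\sigma\circ\beta$. By (2),

$$
\lambda\prec\alpha\circ\beta\quad\text{for some}\quad\alpha\prec\sigma\circ(N-k). \tag{7}
$$

Pieri's rule gives $\alpha_1\ge N-k$, and branching gives $\alpha\subseteq\lambda$. Hence $\alpha_1=N-k$, the level of $\alpha$ is $j$, and $\bar\alpha\subseteq\bar\lambda$.

Since $(N-k)/j\ge3N/k$, the first bound in (3) gives

$$
\dim\alpha\ge\Big(\frac{N-k}{j}\Big)^j\ge e^{2\eta\Phi(k)}\ge2\dim\bar\lambda\ge2\dim\beta .
$$

The lemma now yields $\tau\prec\alpha\otimes\alpha$ and $\mu\prec\tau\circ(k-j)$, with $\mu\ne(N)$ and $\Lambda(\mu)\le4\Lambda(\lambda)$. The level of $\tau$ is at most $2j$.

Let $\tau^+\vdash N$ be obtained by lengthening the first row of $\tau$. Using (2) for both $\tau^+$ and $\alpha$, and then (5), we get

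$$
\dim\tau^+\le e^{\Phi(2j)}(\dim\alpha)^2\le e^{4\Phi(j)+2\eta\Phi(k)}\le e^{\Phi(k)/25}. \tag{8}
$$

By Pieri's rule, the restriction of $\tau^+$ to $K=S_{N-k+j}\times S_{k-j}$ contains the outer product of $\tau$ with the trivial representation. Therefore $\tau\circ(k-j)$ embeds in $\tau^+\otimes\operatorname{Ind}_K^{S_N}1$. It follows that

$$
\mu\prec(N-b,b)\otimes\tau^+\qquad\text{for some }b\le N/2 .
$$

If $b\le k/4$, then $\mu$ has level at most $b+2j\le k/2$, as required.

If $b>k/4$, we use $b\log(N/b)\ge0.4\,\Phi(b)$ and $\log(b+1)\le0.2\,b$. With (3) these give

$$
\log\dim(N-b,b)\ge0.2\,\Phi(b)\ge\Phi(k)/20 .
$$

By (8), $\dim(N-b,b)\ge2\dim\tau^+$. A second application of the lemma, with $K=S_N$, produces a nontrivial $\nu\prec(N-b,b)\otimes(N-b,b)$ with $\Lambda(\nu)\le16\Lambda(\lambda)$. This $\nu$ has at most four rows, so $\gamma\le16\Lambda(\lambda)$.

#### Fourth Category: $k<k_0$

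Use (7) with $j=1$. Then $\alpha=(N-k,1)$ has dimension $N-k$, which is at least $2\dim\beta$ for large $N$. In the lemma, $\tau$ has level at most two and hence at most three rows. So $\mu$ has at most four rows, and $\gamma\le4\Lambda(\lambda)$.

This completes the proof of Proposition A.

## 5. Partitions of Intermediate Level

In this section we prove Proposition B. Suppose, for a contradiction, that

$$
\ell^6\le k\le N/\ell^6,\qquad \varepsilon:=\Lambda(\lambda)<\gamma\ell^{-15}.
$$

We construct distributions on subsets of $[N]$ that relax more slowly than $\gamma$ permits. All estimates are for sufficiently large $N$.

### 5.1 Concentration of the Heat Kernel

Let $n=2k$, let $\Omega$ be the set of $n$-tuples of distinct points, and let $M=|\Omega|\le e^{n\ell}$. Write $h_t=e^{-tL}$ for the symmetric stochastic matrix on $\Omega$, and put

$$
\varphi_t=Mh_t,\qquad H_t=h_t/M,\qquad t_0=\frac{\ell^9\log M}{\gamma}.
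$$

Thus $H_t$ is a distribution on $\Omega^2$, and $\varphi_t$ is its density relative to the uniform distribution $U$. Our assumption gives $\varepsilon t_0\le2k\ell^{-5}$.

The multiplicity of $\lambda$ in the functions on $\Omega$ is the number of standard tableaux of shape $\lambda/(N-n)$. This number is $\binom{2k}{k}\dim\bar\lambda$. Hence the orthogonal projection $\Pi$ onto the $\varepsilon$-eigenspace of $L$ has rank $m\ge2^k$.

Let $\psi(z)=\sqrt{M/m}\,\|\Pi\delta_z\|$, so that $\psi^2$ has mean one. The projection $\Pi$ commutes with reordering the coordinates. Therefore $\psi$ depends only on the underlying subset, and its mean-zero part decays at rate at least $\gamma$.

Apply the triangle inequality to $e^{-\varepsilon t_0}\Pi\delta_z=\sum_xh_{t_0}(z,x)\Pi\delta_x$. This gives, pointwise,

$$
e^{-\varepsilon t_0}\psi\le h_{t_0}\psi\le1+e^{-\gamma t_0}\sqrt M\le2 .
$$

It follows that $|\Pi(z,x)|\le4e^{2\varepsilon t_0}m/M$.

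Let $p_0=H_{t_0}\{\varphi_{t_0}>\sqrt m\}$, and consider the identity

$$
me^{-\varepsilon t_0}=\sum_{z,x}h_{t_0}(z,x)\Pi(z,x).
$$

The entries of $h_{t_0}$ with $\varphi_{t_0}\le\sqrt m$ have squares summing to at most $\sqrt m$. By Cauchy–Schwarz they contribute at most $m^{3/4}$. The other entries contribute at most $4e^{2\varepsilon t_0}mp_0$. Since $m^{-1/4}\le\frac12e^{-\varepsilon t_0}$, we obtain

$$
p_0\ge\tfrac18e^{-3\varepsilon t_0}. \tag{9}
$$

### 5.2 A Tilted Distribution

From now on $S_N$ acts on pairs $(z,x)\in\Omega^2$ **through $x$ only**. Put $s=\ell^{-4}$ and define

$$
\Xi_t=\mathbb E_U\,\varphi_t^{1+s},\qquad P_t=\varphi_t^{1+s}\,U/\Xi_t .
$$

We have $\Xi_0=M^s$ and $\Xi_t\ge1$. Differentiating and applying (A2) gives

$$
-\frac{d}{dt}\log\Xi_t\ge\frac{4s}{1+s}\,\mathcal E(\sqrt{P_t})\ge2s\,\mathcal E(\sqrt{P_t}).
$$

So $\Xi_t$ is nonincreasing, and for some $t\le t_0$ the distribution $P=P_t$ satisfies

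$$
\mathcal E(\sqrt P)\le\frac{\log M}{2t_0}=\frac{\gamma}{2\ell^9}. \tag{10}
$$

Fix this $t$. By (9) and $k\ge\ell^6$,

$$
\log\Xi_t\ge\log\big(m^{s/2}p_0\big)\ge\frac{sk\log2}{2}-6k\ell^{-5}-\log8\ge\frac{sk}4 .
$$

The density of $P$ relative to $H_t$ is $\varphi_t^s/\Xi_t$, which is at most $M^s$. Also, $\mathrm{KL}(P\|H_t)\ge0$ gives $\mathbb E_P\log\varphi_t\ge s^{-1}\log\Xi_t$. Since $\mathrm{KL}(P\|U)=\mathrm{KL}(P\|H_t)+\mathbb E_P\log\varphi_t$, we conclude that

$$
\mathrm{KL}(P\|H_t)\le n\ell^{-3},\qquad \mathrm{KL}(P\|U)\ge n/8. \tag{11}
$$

### 5.3 Conditional Law of One Coordinate

Draw $(z,x)$ from $P$, and independently draw $i$ uniformly from $\{0,\dots,n-1\}$. Let $\omega=(z_1,x_1,\dots,z_i,x_i)$ be the prefix, and let $P^{(i)}$ be its law for given $i$.

Let $\pi_\omega$ be the conditional law of $(z_{i+1},x_{i+1})$, defined arbitrarily on prefixes of probability zero. Denote its marginals by $\pi^1_\omega$ and $\pi^2_\omega$, and let $u$ be uniform on $[N]$.

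Under $H_t$ we have $x=gz$ for a random permutation $g$, and each of $z$ and $x$ is uniform and independent of $g$. So under $H_t$, given the prefix, each of $z_{i+1}$ and $x_{i+1}$ is uniform on its unused points. The chain rule, data processing and (11) therefore give

$$
\mathbb E\,\mathrm{KL}(\pi_\omega\|u\otimes u)\ge\tfrac18,\qquad
\mathbb E\,\mathrm{KL}(\pi^a_\omega\|u)\le\ell^{-3}+\log\frac N{N-n}\le2\ell^{-3}\quad(a=1,2). \tag{12}
$$

Thus the next pair is correlated, although its marginals are almost uniform. To express this geometrically, define for a law $\pi$ on $[N]^2$

$$
b_y=\big(\sqrt{N\pi(v,y)}\big)_{v\in[N]}\in\mathbb R^N,\qquad
W(\pi)=\operatorname*{avg}_{y,y'}\min\{1,|b_y-b_{y'}|^2\}.
$$

We claim that

$$
\|\pi-u\otimes u\|_1\le4\sqrt{W(\pi)}+\|\pi^1-u\|_1+2\|\pi^2-u\|_1 . \tag{13}
$$

Write $b_y^2$ for the entrywise square. Its average over $y$ is $\pi^1$, so

$$
\|\pi-\pi^1\otimes u\|_1\le\operatorname*{avg}_{y,y'}\|b_y^2-b_{y'}^2\|_1 .
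$$

We split this average into two parts.

- If $|b_y-b_{y'}|\le1$, bound the summand by $|b_y-b_{y'}|(|b_y|+|b_{y'}|)$. Since $|b_y|^2=N\pi^2(y)$ has mean one, Cauchy–Schwarz bounds this part by $2\sqrt W$.
- Otherwise, bound the summand by $2+\big||b_y|^2-1\big|+\big||b_{y'}|^2-1\big|$. This part is at most $2W+2\|\pi^2-u\|_1$.

Since $W\le1$, the claim (13) follows.

For $0\le a\le N^2$ we have $a\log a-a+1\le2\ell\,|a-1|$. Hence $\mathrm{KL}(\pi\|u\otimes u)\le2\ell\,\|\pi-u\otimes u\|_1$. Combining this with (12), (13), Pinsker's inequality (A3) and Jensen's inequality gives

$$
\tfrac18\le2\ell\Big(4\sqrt{\mathbb E\,W(\pi_\omega)}+6\ell^{-3/2}\Big),
\qquad\text{so}\qquad \mathbb E\,W(\pi_\omega)\ge10^{-4}\ell^{-2}. \tag{14}
$$

### 5.4 Construction of a Random Subset

Let $\xi$ consist of a standard Gaussian vector $G\in\mathbb R^N$ and an independent uniform phase $\vartheta$, both independent of $(i,\omega)$. Put

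$$
F_\xi(b)=\tfrac12\big(1+\cos(\langle G,b\rangle+\vartheta)\big)\in[0,1].
$$

Direct integration gives $\mathbb E_\xi(F_\xi(b)-F_\xi(b'))^2=\frac14(1-e^{-|b-b'|^2/2})$. Consequently

$$
\tfrac1{12}\min\{1,|b-b'|^2\}\le\mathbb E_\xi\big(F_\xi(b)-F_\xi(b')\big)^2\le\tfrac18|b-b'|^2 . \tag{15}
$$

Let $b_{\omega,y}$ be the vectors associated with $\pi_\omega$, and put $f_\omega(y)=F_\xi(b_{\omega,y})$. Call $(\omega,\xi)$ **good** if

$$
\operatorname*{avg}_{y,y'}\big(f_\omega(y)-f_\omega(y')\big)^2\ge\ell^{-3}.
$$

The left side is at most one. By (14) and (15), its mean is at least $2\ell^{-3}$. Thus

$$
\Pr(\text{good})\ge\ell^{-3}. \tag{16}
$$

Set $r=n\ell^5\le N$ and $\kappa=\sqrt{r/N}$. Let $Q_\omega$ be the law of the subset of $[N]$ that contains each $y$ independently with probability $\sin^2(\kappa f_\omega(y))$. For fixed $i$ and $\xi$, put

$$
Q=\sum_\omega P^{(i)}(\omega)\,Q_\omega .
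$$

Functions on subsets involve only partitions with at most two rows. If $\Pi_0$ denotes averaging over $S_N$, the definition of $\gamma$ gives

$$
\mathcal E(\sqrt Q)\ge\gamma\big(1-\|\Pi_0\sqrt Q\|^2\big). \tag{17}
$$

We now estimate both sides of (17), on average over $i$ and $\xi$.

#### Upper Bound on the Energy

For a fixed $g$, define the overlaps

$$
B_i=\sum_\omega\sqrt{P^{(i)}(\omega)P^{(i)}(g\omega)},\qquad
c(\omega)=\sum_{v,y}\sqrt{\pi_\omega(v,y)\,\pi_{g\omega}(v,gy)}\le1 .
$$

Inserting the factor $c(\omega)$ into the sum defining $B_i$ gives $B_{i+1}$. Moreover,

$$
\sum_y|b_{\omega,y}-b_{g\omega,gy}|^2=2N(1-c(\omega)).
$$

Because $Q_\omega$ is a product measure,

$$
\sum_S\sqrt{Q_\omega(S)Q_{g\omega}(gS)}=\prod_y\cos\big(\kappa(f_\omega(y)-f_{g\omega}(gy))\big)\ge1-\frac{\kappa^2}2\sum_y\big(f_\omega(y)-f_{g\omega}(gy)\big)^2 .
$$

By (15), the expectation of the right side over $\xi$ is at least $1-\frac r8(1-c(\omega))$. Cauchy–Schwarz in $\omega$ then yields

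$$
\mathbb E_\xi\sum_S\sqrt{Q(S)Q(gS)}\ge B_i-\frac r8(B_i-B_{i+1}).
$$

Write $e_i=\mathcal E(\sqrt{P^{(i)}})$, so that $0=e_0\le\dots\le e_n=\mathcal E(\sqrt P)$. By (1),

$$
\mathbb E_\xi\,\mathcal E(\sqrt Q)\le e_i+\frac r8(e_{i+1}-e_i).
$$

The increments telescope when we average over $i$. With (10) this gives

$$
\mathbb E_{i,\xi}\,\mathcal E(\sqrt Q)\le\Big(1+\frac r{8n}\Big)e_n\le\frac{\gamma}{2\ell^4}. \tag{18}
$$

#### Lower Bound on the Distance from Invariance

Suppose that $(\omega,\xi)$ is good. Apply the permanent inequality (A4), together with $\sin^2a\ge a^2/2$ for $|a|\le1$. This gives

$$
\begin{aligned}
\|\Pi_0\sqrt{Q_\omega}\|^2
&=\operatorname*{avg}_{g\in S_N}\prod_y\cos\big(\kappa(f_\omega(y)-f_\omega(gy))\big)\\
&\le\prod_y\Big(1-\operatorname*{avg}_{y'}\sin^2\big(\kappa(f_\omega(y)-f_\omega(y'))\big)\Big)^{1/2}
\le e^{-r\ell^{-3}/4}=e^{-n\ell^2/4}.
\end{aligned}
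$$

For fixed $i$ and $\xi$, let $p$ be the probability of the good prefixes. Let $Q_{\rm bad}$ be the contribution of the other prefixes to $Q$, which has total mass $1-p$. Entrywise,

$$
\sqrt Q\le\sqrt{Q_{\rm bad}}+\sum_{\omega\text{ good}}\sqrt{P^{(i)}(\omega)}\,\sqrt{Q_\omega}.
$$

There are at most $N^{2n}$ prefixes, so $\sum_\omega\sqrt{P^{(i)}(\omega)}\le e^{n\ell}$. Since $\Pi_0$ has nonnegative entries,

$$
\|\Pi_0\sqrt Q\|\le\sqrt{1-p}+e^{n\ell-n\ell^2/8}\le\sqrt{1-p}+1/N .
$$

Hence $1-\|\Pi_0\sqrt Q\|^2\ge p-3/N$. By (16) and (17),

$$
\mathbb E_{i,\xi}\,\mathcal E(\sqrt Q)\ge\gamma\big(\ell^{-3}-3/N\big).
$$

Since $\gamma>0$, this contradicts (18). Proposition B follows, and with it the theorem.

## 6. Limits of the Comparison

In this section we show that three features of the swap model do not extend to arbitrary permutations.

### 6.1 Parity Cannot Be Omitted

Give weight one to every $3$-cycle and weight $a>0$ to one transposition. As $a\to0$, the rate $\gamma_2$ stays bounded away from zero. For $d^2\ge N$, however, $\gamma_d\le2a$. So the threshold $d^2<N$ in the theorem is exact.

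### 6.2 The Smallest Induced Graph Does Not Suffice

For swaps, the partition $(N-1,1)$ alone determines the rate [1]. Now let $w$ be the uniform probability on the group generated by an $N$-cycle, plus weight $a$ on an adjacent transposition.

The cyclic group is transitive on points, so $\Lambda((N-1,1))\ge1$. It is not transitive on two-element subsets, so $\gamma_2\le2a$. Hence $\gamma_2$ cannot be replaced by $\Lambda((N-1,1))$ in (4).

### 6.3 Exact Independence of $d$ Fails Below the Threshold

Let $d$ be odd and $N=d^2+1$, and split $[N]$ into equal halves. Let $K$ consist of the even permutations that preserve the halves and the odd permutations that exchange them. This is a transitive subgroup. Let $w$ be the uniform probability on $K$ plus the uniform probability on $3$-cycles.

The second summand is central. By the Jucys–Murphy content formula, it contributes to $L$ on $V_\lambda$ the scalar

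$$
a_\lambda=\frac{3\big(J(N)-\sum_{(i,j)\in\lambda}(j-i)^2\big)}{N(N-1)(N-2)},\qquad J(m)=\sum_{j=0}^{m-1}j^2 .
$$

Thus $\Lambda(\lambda)=a_\lambda$ if $K$ fixes a nonzero vector of $V_\lambda$, and $\Lambda(\lambda)=1+a_\lambda$ otherwise.

The difference of the indicators of the two halves transforms under $K$ by the sign character. So $K$ fixes a nonzero vector of $V_{(2,1^{N-2})}$. This partition has $d^2$ rows, which gives $\gamma_d\le a_{(2,1^{N-2})}=3/(N-1)$.

On the other hand, transitivity gives $\Lambda((N-1,1))\ge1$. If $\lambda$ has at most four rows and level at least two, convexity of $J$ gives

$$
\sum_{(i,j)\in\lambda}(j-i)^2\le J(N-2)+J(2)+20,
$$

where $20$ bounds the contribution of the boxes with $j<i$. Hence $a_\lambda\ge(6-o(1))/N$, and therefore

$$
\gamma_2\ge(2-o(1))\,\gamma_d\qquad\text{with }d^2<N .
$$

## 7. Conclusions

For $N\ge10$ and arbitrary symmetric permutation weights, the convergence rate of continuous time quantum consensus is independent of $d$ up to a factor $(\log N)^C$, apart from the parity mode that appears when $d^2\ge N$. In group-theoretic terms, this is a spectral counterpart of the Beaumont–Peterson theorem, with pairs of subsets in place of subsets.

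The exponent $C$ given by the proof is large and has not been optimized. For $d^2<N$, the worst ratio $\gamma_2/\gamma_d$ lies between $2-o(1)$, along the sequence of Section 6.3, and $(\log N)^C$. Whether it is bounded remains open. Nothing is claimed about the asymptotic decay rate for weights that are not symmetric under inversion.

## Appendix: Standard Inequalities

**(A1) Araki–Yamagami [14].** For matrices $X$ and $Y$ of the same size, in the Hilbert–Schmidt norm,

$$
\|(XX^\dagger)^{1/2}-(YY^\dagger)^{1/2}\|^2\le2\|X-Y\|^2 .
$$

**(A2) Stroock–Varopoulos.** For $a,b\ge0$ and $s>0$,

$$
(a^s-b^s)(a-b)\ge\frac{4s}{(1+s)^2}\big(a^{(1+s)/2}-b^{(1+s)/2}\big)^2 .
$$

This is Cauchy–Schwarz applied to $\int_b^ax^{(s-1)/2}\,dx$.

**(A3) Pinsker.** For probability distributions $P$ and $Q$, we have $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$.

**(A4) Carlen–Lieb–Loss [20].** For every $N\times N$ matrix $A$,

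$$
\Big|\frac1{N!}\sum_{g\in S_N}\prod_yA(y,gy)\Big|\le\prod_y\Big(\frac1N\sum_{y'}|A(y,y')|^2\Big)^{1/2}.
$$
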